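# Duality of orthogonal polynomials on convex lattice sets: a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin's duality of orthogonal polynomials extends from the line to lattice boxes, with polynomials graded by total degree. We show that it fails on all large dilates of every other convex body. For degrees that are large, but at most a small multiple of the dilation factor, we bound the rank of the error from below, with the right order of magnitude. In the plane we find all convex lattice sets with duality: they are the boxes and, up to lattice equivalence, one set of four points.

## Introduction

On a finite subset of the line, reversing the order of a system of orthogonal polynomials gives, up to a common factor, another such system [BS], [Bo]. Borodin deduced that the two Christoffel–Darboux kernels are complementary projections, up to conjugation by signs. This identity exchanges the particles and the holes of a discrete orthogonal polynomial ensemble, and it is used in their asymptotic analysis [BKMM]. Here we ask how far it extends to several variables.

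An abstract answer is known: the duality holds exactly for arithmetically Gorenstein sets of points, see [DGO] and, in the language of codes, [LSV]. This criterion does not say which lattice regions qualify. The degree filtration on the lattice points of a polytope is studied in [RR], [Ca]. I know of no earlier determination of the convex regions with duality, or estimate of its failure on the others.

The definitions are in §1, where we also check that boxes have duality.

The main result is in §2. Let $\Omega\subset\mathbb R^d$ be a convex body other than a lattice box, and consider the lattice points of $t\Omega$. For degrees $n_0\le n\le\delta t$, where $n_0$ and $\delta>0$ depend on $\Omega$, the error in Borodin's kernel identity has rank at least $(3d)^{-d}$ times the rank of the kernel of degree $n$. This holds for all weights. If the error is positive semidefinite, $(3d)^{-d}$ can be replaced by any constant below 1, after adjusting $n_0$ and $\delta$.

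In §3 we classify the planar convex lattice sets with duality, with no assumption on their size. In §4 we translate both results to point processes. The examples of §5 show, in particular, that the constant 1 is optimal in the semidefinite case. The best constant in the general case is not determined.

## 1. Duality

Let $X\subset\mathbb R^d$ be a finite set. Denote by $\Pi_n\subset\mathbb R^X$ the space of restrictions of polynomials of total degree at most $n$, and by $s$ the least integer with $\Pi_s=\mathbb R^X$. The symbol $\perp$ refers to the standard inner product of $\mathbb R^X$.

For a positive weight $u$ on $X$, let $H_n(u)$ be the space of orthogonal polynomials of degree $n$, that is, the complement of $\Pi_{n-1}$ in $\Pi_n$ with respect to $u$. We say that $X$ *has duality* if there are positive weights $u,v$ and signs $\epsilon:X\to\{\pm1\}$ such that
$$
\sqrt u\,H_n(u)=\epsilon\sqrt v\,H_{s-n}(v),\qquad n=0,\dots,s. \tag{1}
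$$
By [Bo, Theorem 1], every finite subset of the line has duality.

Let $K_u^{(n)}$ be the orthogonal projection onto $\sqrt u\,\Pi_n$. (Our superscript is the degree, whereas in [Bo] it is the rank.) Put $D=\operatorname{diag}(\epsilon)$ and
$$
\mathcal E=D\bigl(I-K_v^{(m)}\bigr)D-K_u^{(n)},\qquad n,m\ge0 .
$$
The identity of [Bo, Theorem 5] reads $\mathcal E=0$.

**Proposition 1.** *Put $c=\epsilon\sqrt{uv}$, and let $\rho$ be the rank of the bilinear form $\sum_{x\in X}c(x)A(x)B(x)$ on $\Pi_n\times\Pi_m$. Then*
$$
\operatorname{rank}\mathcal E=\dim\Pi_m^\perp-\dim\Pi_n+2\rho\ \ge\ \rho. \tag{2}
$$
*Moreover, $\mathcal E\ge0$ if and only if $\rho=0$, and $\mathcal E=0$ if and only if $c\Pi_n=\Pi_m^\perp$. Relation (1) holds if and only if $\mathcal E=0$ whenever $n+m=s-1$.*

*Proof.* The operator $\mathcal E$ is the difference of the projections onto $V=\epsilon v^{-1/2}\Pi_m^\perp$ and $U=\sqrt u\,\Pi_n$. Its kernel is $(U\cap V)\oplus(U+V)^\perp$, so its rank is $\dim U+\dim V-2\dim(U\cap V)$. It is positive semidefinite exactly when $U\subset V$.

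Multiplication by $\epsilon\sqrt v$ takes $U$ and $V$ to $c\Pi_n$ and $\Pi_m^\perp$, whose intersection has dimension $\dim\Pi_n-\rho$. This proves all claims but the last. Summing (1) over the degrees $0,\dots,n$ gives $U=V$ for $m=s-1-n$, and taking successive orthogonal differences gives (1) back. ∎

A *box* is the image of a product of intervals under an element of $GL_d(\mathbb Z)$. We use the same word for its set of lattice points. For $X=\prod_i\{0,\dots,M_i\}$ we have $s=\sum M_i$, and the function
$$
c(x)=\prod_i(-1)^{x_i}\binom{M_i}{x_i}
$$
is orthogonal to $\Pi_{s-1}$. The monomials $x^\beta$ with $\beta\in X$, $|\beta|\le n$, form a basis of $\Pi_n$, so $\dim\Pi_n+\dim\Pi_{s-1-n}=|X|$. Hence boxes have duality, with arbitrary $u$ and $v=c^2/u$.

## 2. The lower bound

A *convex body* is a compact convex set with nonempty interior. Put $N_n=\binom{n+d}{d}$. If $X$ contains a lattice cube of side $n$, then $\operatorname{rank}K_u^{(n)}=\dim\Pi_n=N_n$.

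**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be a convex body that is not a box, and let $X=t\Omega\cap\mathbb Z^d$.*

(i) *There are $\delta>0$ and $n_0$, depending only on $\Omega$, such that for $n_0\le n\le\delta t$ and all $m,u,v,\epsilon$,*
$$
\operatorname{rank}\mathcal E\ge(3d)^{-d}N_n .
$$
*In particular, $X$ does not have duality when $t$ is large.*

(ii) *For every $\kappa<1$ there are $\delta>0$ and $n_0$, depending only on $\Omega$ and $\kappa$, such that $\operatorname{rank}\mathcal E\ge\kappa N_n$ whenever $n_0\le n\le\delta t$ and $\mathcal E\ge0$.*

The choice $m=s$ gives $\operatorname{rank}\mathcal E=N_n$, so the order of magnitude in (i) is correct.

The proof studies the factorization of generating functions. For a complex Laurent polynomial $F$ in $z_1,\dots,z_d$, let $\Delta(F)$ be its Newton polytope, so that $\Delta(FG)=\Delta(F)+\Delta(G)$. Let $\operatorname{ord}F$ be the order of vanishing at $\mathbf 1=(1,\dots,1)$, extended to rational functions as a valuation. Put
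$$
L(P,r)=\{F:\ \operatorname{supp}F\subset P,\ \operatorname{ord}F\ge r\},\qquad \theta_j=z_j\,\partial/\partial z_j .
$$
If $F=\sum a(x)z^x$ and $A$ is a polynomial, then $(A(\theta)F)(\mathbf 1)=\sum a(x)A(x)$. Thus the complexification of $\Pi_m^\perp$ is $L(X,m+1)$.

The first lemma lets us count on a much larger polytope. It adapts the Frobenius argument used for symbolic powers in [HH].

**Lemma 3.** *Let $P\subset\mathbb R^d$ be bounded and let $r\ge0$ be an integer. For all sufficiently large primes $p$,*
$$
\dim L\bigl(pP,\,p(r+d)\bigr)\le p^d\max_{a\in[0,1]^d}\dim L(P-a,r).
$$

*Proof.* The space $L(P,r)$ makes sense over any field: it is the kernel of the integer matrix with entries $\prod_j\binom{x_j}{\beta_j}$, where $|\beta|<r$ and $x\in P\cap\mathbb Z^d$. Reduction modulo $p$ can only increase the left side. For large $p$ it does not change the right side, since only finitely many sets $(P-a)\cap\mathbb Z^d$ occur. So we may work over $\mathbb F_p$.

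Write $F\in L(pP,p(r+d))$ uniquely as
$$
F=\sum_{b\in\{0,\dots,p-1\}^d}z^bF_b(z_1^p,\dots,z_d^p).
$$
Then $\operatorname{supp}F_b\subset P-b/p$. The polynomial $F$ lies in the ideal generated by the products $\prod(z_j-1)^{\beta_j}$ with $|\beta|=p(r+d)$. Such a product is divisible by $\prod(z_j^p-1)^{\lfloor\beta_j/p\rfloor}$, and $\sum\lfloor\beta_j/p\rfloor\ge r$. Since $(H(z^p)G)_b=H\,G_b$, we get $\operatorname{ord}F_b\ge r$. Hence $F\mapsto(F_b)$ is an injection into $\bigoplus_bL(P-b/p,r)$. ∎

For an irreducible Laurent polynomial $g$, put
$$
E_g=\operatorname{span}\{1,\ \theta_1g/g,\ \dots,\ \theta_dg/g\}.
$$
This space has dimension $1+\dim\Delta(g)$. Its elements have order at least $-1$ and are of the form $h/g$ with $\operatorname{supp}h\subset\Delta(g)$. Comparing Newton polytopes shows that $g$ divides $h$ only if $h/g$ is constant. So a nonconstant element of $E_g$ has a simple pole along $\{g=0\}$ and no other pole in $(\mathbb C^*)^d$.

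Consequently, for pairwise nonassociate irreducibles $g_1,\dots,g_\nu$, the space $E=\sum E_{g_i}$ satisfies
$$
\dim E=1+\sum_i\dim\Delta(g_i). \tag{3}
$$
Note also that if $\Delta(g)$ is a segment, then $g$ is associate to $z^w-\text{const}$ with $w\in\mathbb Z^d$ primitive.

**Lemma 4.** *Let $G=g_1\cdots g_\nu$ and $\gamma_j=\theta_jG/G$, and assume that $\dim\Delta(G)=d$. Then $\gamma_1,\dots,\gamma_d$ are algebraically independent, and at least one of the following holds:*

(a) *some $z_j$ does not belong to the field $\mathbb C(\gamma)$;*

(b) *$\dim E\ge d+2$;*

(c) *$E=\operatorname{span}\{1,\gamma_1,\dots,\gamma_d\}$, and $E$ contains a nonconstant function of order $\ge0$;*

(d) *$\nu=d$, and the $\Delta(g_i)$ are segments whose edge vectors form a basis of $\mathbb Z^d$.*

*Proof.* In the coordinates $y=\log z$, the map $\gamma$ is the gradient of $\log G$, so its Jacobian matrix $J(y)$ is symmetric. Suppose that $\det J\equiv0$. Choose $y_0$ at which $J$ has maximal rank and no nonempty sum of terms of $G$ vanishes.

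Near $y_0$, the fiber of $\gamma$ through $y_0$ is a manifold of positive dimension. The image of $J(y)$ is constant along this fiber, being the tangent space to the local image of $\gamma$. By symmetry, $\ker J(y)$ is constant too. Hence the fiber contains a piece of a complex line $y_0+\tau\xi$, and along this line $G$ is a single exponential in $\tau$. By the choice of $y_0$, the function $\langle\xi,x\rangle$ is then constant on $\operatorname{supp}G$. This contradicts $\dim\Delta(G)=d$ and proves the independence.

Assume now that (a), (b), (c) all fail. Then $\mathbb C(z)=\mathbb C(\gamma)$, the space $E$ consists of the affine functions of $\gamma$, and its nonconstant elements have order exactly $-1$.

Fix $g=g_i$, multiplied by a monomial so that $0\in\Delta(g)$, and put $\eta_j=\theta_jg/g$. As in [Ka] and [Hu], we take residues in the identity
$$
\frac{dg}{g}=\sum_j\eta_j\frac{dz_j}{z_j},
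$$
regarding $\gamma_1,\dots,\gamma_d$ as the independent variables. Let an irreducible polynomial $\pi(\gamma)$ occur in the rational function $g$ with exponent $e\ne0$, and in $z_j$ with exponent $b_j$. The residue along $\{\pi=0\}$ shows that $\pi$ divides the affine function
$$
\ell=\sum_jb_j\eta_j-e\in E_g .
$$
We have $\ell\ne0$, since otherwise $\langle b,x\rangle=e$ on $\Delta(g)$, which contains $0$. So $\pi$ is proportional to $\ell$. It follows that
$$
g=\text{const}\cdot\prod_k\ell_k^{e_k}
$$
with nonconstant $\ell_k\in E_g$ and integers $e_k$. Orders along $\{g=0\}$ give $1=-\sum e_k$, and orders at $\mathbf 1$ give $\operatorname{ord}g=-\sum e_k$. Thus $\operatorname{ord}g=1$.

If $\dim\Delta(g)\ge2$, the space $gE_g$ has dimension at least 3. It then contains a polynomial $h$ that vanishes at $\mathbf 1$ and is not proportional to $g$. But then $\operatorname{ord}(h/g)\ge0$, a contradiction.

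So each $g_i$ is associate to $z^{w_i}-1$, and $\nu=d$ by (3). Finally, $\mathbb C(z)=\mathbb C(\gamma)\subset\mathbb C(z^{w_1},\dots,z^{w_d})$ forces $w_1,\dots,w_d$ to be a basis of $\mathbb Z^d$. ∎

The derivatives $\theta^\beta F$ with $|\beta|\le n$ span at most $N_n$ dimensions of $L(\Delta(F),\operatorname{ord}F-n)$. We show next that, away from boxes, the whole space is asymptotically at least twice as large.

**Proposition 5.** *Let $\Omega$ be a convex body that is not a box. Consider a sequence of triples $(t,n,F)$ such that $n\to\infty$, $n/t\to0$, and $\Delta(F)/t\to\Omega$ in the Hausdorff metric. Then*
$$
\liminf\ \frac{\dim L(\Delta(F),\operatorname{ord}F-n)}{N_n}\ \ge\ 2 .
$$

*Proof.* Put $P=\Delta(F)$, $r=\operatorname{ord}F$ and $W=L(P,r-n)$. We may pass to subsequences and assume that $\dim W=O(n^d)$. Then $r>n$ eventually, since otherwise $\dim W=|P\cap\mathbb Z^d|\asymp t^d$.

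Translations play no role, so we multiply $F$ by a monomial and assume $0\in P$. There are constants $c_1,c_2>0$ such that $P$ contains a coordinate cube of side $c_1t$ and $r\le c_2t$. Write
$$
F=\text{const}\cdot z^\beta\prod_ig_i^{a_i},
$$
where the $g_i$ are pairwise nonassociate irreducible polynomials, none of them a monomial.

*Step 1: the factors of low multiplicity are negligible.* Put $k=\lfloor c_3n\rfloor$ and $\lambda=1-(k+2)/(c_1t)$. If the constant $c_3>0$ is small enough, then eventually
$$
\lambda(r-k)\ge r-k-(k+2)c_2/c_1>r-n+d. \tag{4}
$$
Let $P'=\lambda P+[0,k]^d$. The set $(1-\lambda)P$ contains a lattice translate of $[-1,k]^d$. Hence each $P'-a$ with $a\in[0,1]^d$ lies in a lattice translate of $P$.

Fix a member of the sequence, let $p$ be a large prime, and put $q=\lfloor\lambda p\rfloor$. By (4) and Lemma 3,
$$
\dim L\bigl(pP',\,q(r-k)\bigr)\le p^d\dim W. \tag{5}
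$$

To bound the left side from below, put
$$
G_l=\prod_{i:\,a_i\ge l}g_i,\qquad G_l'=\sum_j\xi_j\theta_jG_l,\qquad l=1,\dots,k,
$$
where $\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$. The function $G_l'/G_l$ has a pole along each factor of the squarefree polynomial $G_l$, so $G_l$ and $G_l'$ are coprime. Since $G_1\cdots G_k$ divides $F$, the products
$$
z_1^b\,F^q\prod_{l=1}^k(G_l'/G_l)^{j_l},\qquad 0\le b\le pk,\quad 0\le j_l\le q, \tag{6}
$$
are Laurent polynomials. They lie in $L(pP',q(r-k))$, and they stay there after multiplication by any monomial in $z_2,\dots,z_d$ with exponents in $[0,pk]$.

Let $\mathbb K=\mathbb C(z_2,\dots,z_d)$, let $S_e$ be the space of polynomials in $\mathbb K[z_1]$ of degree at most $e$, and put $e_l=\deg_{z_1}G_l$. Coprimality and $\deg_{z_1}G_l'\le e_l$ give
$$
G_lS_e+G_l'S_e=S_{e+e_l}\qquad\text{for }e\ge e_l .
$$
Start from $e=pk$ and apply this $q$ times for each $l$. We find that at least $q\sum e_l$ of the products (6) are linearly independent over $\mathbb K$. So the left side of (5) is at least $q(pk)^{d-1}\sum e_l$. Letting $p\to\infty$, we obtain
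$$
\lambda k^{d-1}\sum_i\min(a_i,k)\deg_{z_1}g_i\le\dim W .
$$
The same holds for every variable. Therefore, along the sequence,
$$
\sum_i\min(a_i,k)\deg g_i=O(n).
$$

Thus the factors with $a_i<k$ contribute to $P$ a Minkowski summand of diameter $O(n)=o(t)$. The remaining $g_i$ are bounded in number and degree. On a subsequence, their number and their Newton polytopes $Q_i$ are fixed, and $a_i/t\to\alpha_i\ge0$. Let $g_1,\dots,g_\nu$ be those with $\alpha_i>0$. Then $\Omega$ is a translate of $\sum_{i\le\nu}\alpha_iQ_i$.

*Step 2: counting.* Apply Lemma 4 to $G=g_1\cdots g_\nu$. Case (d) is excluded, because $\Omega$ is not a box.

Since $a_i/n\to\infty$ for $i\le\nu$, the power $G^{3n}$ eventually divides $F$. For $\varphi\in E$, the Laurent polynomial $G\varphi$ is supported in $\Delta(G)$. Hence $F$ times a product of at most $3n$ elements of $E$ is a Laurent polynomial supported in $P$. Each of these factors lowers the order by at most one.

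In case (b), choose $\varphi\in E$ outside the span of $1,\gamma_1,\dots,\gamma_d$. The polynomial relations among $\gamma_1,\dots,\gamma_d,\varphi$ form a principal ideal whose generator has degree at least 2. Multiplying $F$ by all polynomials of degree at most $n$ in these $d+1$ functions gives $\dim W\ge N_n+N_{n-1}$.

In case (c), choose a basis $1,\varphi_1,\dots,\varphi_d$ of $E$ with $\operatorname{ord}\varphi_1\ge0$. Multiply $F$ by the monomials of degree at most $2n$ in $\varphi_1$ and of total degree at most $n$ in the other $\varphi_j$. This gives
$$
\dim W\ge(2n+1)\binom{n+d-1}{d-1}=(2d+o(1))N_n .
$$

In case (a), let $z_j\notin\mathbb C(\gamma)$. The polytope $\Delta(G)$ is fixed and $d$-dimensional, so some fixed multiple $l_0\Delta(G)$, $l_0\in\mathbb N$, contains a cube $w+[0,1]^d$ with $w\in\mathbb Z^d$. Put $F_0=z^wF/G^{l_0}$ and $C=l_0\operatorname{ord}G=O(1)$. Then $W$ contains
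$$
F_0\cdot\bigl(A(\gamma)+z_jB(\gamma)\bigr)
$$
for all polynomials $A,B$ of degree at most $n-C$. Such an expression vanishes only if $A=B=0$. Hence $\dim W\ge2N_{n-C}$.

In each case $\dim W\ge(2-o(1))N_n$. ∎

*Proof of Theorem 2.* Since $\Omega$ is not a box, $d\ge2$. If either rank bound is false, there is a sequence of counterexamples with $n\to\infty$ and $n/t\to0$. Along it, $\dim\Pi_n=N_n$ eventually.

(ii) Here $\rho=0$, so $c\perp\Pi_{n+m}$ and $F=\sum c(x)z^x$ has order at least $n+m+1$. As $c$ has no zeros, $\Delta(F)/t\to\Omega$. Proposition 5 gives $\dim\Pi_m^\perp\ge(2-o(1))N_n$. Then (2) gives $\operatorname{rank}\mathcal E\ge(1-o(1))N_n$, a contradiction.

(i) By (2), we have $\rho<(3d)^{-d}N_n$ and $\dim\Pi_m^\perp\le2N_n=o(t^d)$. Therefore $N_m\ge|X|-o(t^d)$, and so $n/m\to0$.

For $j\le n$, let $\rho_j$ be the rank of the form $\sum cAB$ on $\Pi_j\times\Pi_{m+n-j}$. We claim that
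$$
\rho_j\le\rho\,N_{m+n-j}/N_m=(1+o(1))\rho. \tag{7}
$$
Identify polynomials of degree at most $e$ with forms of degree $e$ in $d+1$ variables. The kernels of the pairings between degrees $e$ and $m+n-e$, together with all forms of degree above $m+n$, make up a homogeneous ideal. The quotient $R$ has $\dim R_m=\rho$ and $\dim R_{m+n-j}=\rho_j$.

The ratio $\dim R_e/N_e$ is nonincreasing in $e$. Indeed, $R$ has a basis of monomials that is closed under taking divisors, and deleting a random one of the $e+1$ factors of a uniformly random monomial of degree $e+1$ leaves a uniformly random monomial of degree $e$. This proves (7).

Take $j=\lfloor n/(2d)\rfloor$. Then $N_j\sim(2d)^{-d}N_n$, so eventually $\rho_j<N_j$. Hence there is a nonzero polynomial $A$ of degree at most $j$ with $cA\perp\Pi_{m+n-j}$. Put
$$
F=\sum_{x\in X}c(x)A(x)z^x,\qquad \operatorname{ord}F\ge m+1+(n-j).
$$
The polynomial $A$ cannot vanish on a whole lattice cube of side $j$, and $j=o(t)$. So $\Delta(F)/t\to\Omega$. Proposition 5, with $n-j$ in place of $n$, gives
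$$
\dim\Pi_m^\perp\ge\Bigl(2\bigl(1-\tfrac1{2d}\bigr)^d-o(1)\Bigr)N_n\ge\bigl(\tfrac98-o(1)\bigr)N_n .
$$
By (2), $\operatorname{rank}\mathcal E\ge(\frac18-o(1))N_n$, a contradiction.

Finally, $s>n_0$ for large $t$. Duality would give $\mathcal E=0$ for $n=n_0$ and $m=s-1-n_0$, which is now excluded. ∎

## 3. The plane

A finite set $X\subset\mathbb Z^d$ is a *convex lattice set* if $X=\operatorname{conv}(X)\cap\mathbb Z^d$. Two sets are *equivalent* if they differ by an affine automorphism of $\mathbb Z^d$. Put
$$
T=\{(0,0),\ (1,0),\ (0,1),\ (-1,-1)\}.
$$

**Theorem 6.** *Let $X\subset\mathbb Z^2$ be a nonempty convex lattice set.*

(i) *If $\mathcal E=0$ for a single pair $n,m\ge1$ and some $u,v,\epsilon$, then $X$ is a box.*

(ii) *The set $X$ has duality if and only if it is a box or is equivalent to $T$.*

*Proof.* Boxes have duality by §1. For $T$ we have $s=2$, and $c=(-3,1,1,1)$ spans $\Pi_1^\perp$, so $T$ has duality too. A collinear convex lattice set is a box. We therefore assume that $P=\operatorname{conv}X$ is a polygon, and put $F=\sum c(x)z^x$.

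*Step 1.* We show that the hypothesis of (i), and likewise duality, implies
$$
\operatorname{ord}F\ge2,\qquad\dim L(P,\operatorname{ord}F-1)\le3. \tag{8}
$$
If $X$ has duality, then $s\ge2$, since $\dim H_s=1$ and $\dim H_1=2$. Now (8) follows from $c\perp\Pi_{s-1}$ and $\Pi_{s-2}^\perp=c\Pi_1$.

In (i) we have $c\Pi_n=\Pi_m^\perp$, so $c\perp\Pi_{n+m}$ and $\operatorname{ord}F\ge n+m+1\ge3$. The hypothesis is symmetric in $n$ and $m$, and we assume $n\le m$.

Let $A$ be a nonzero polynomial of least degree vanishing on $X$. We claim that $A$ divides every polynomial $B$ of degree at most $n+1$ vanishing on $X$. Otherwise $C=\gcd(A,B)$ has degree less than $\deg A$, so $X'=\{x\in X:C(x)\ne0\}$ is nonempty. The coprime nonconstant polynomials $A/C$ and $B/C$ vanish on $X'$.

The intersection points of two plane curves of degrees $a,b$ without common components impose independent conditions on polynomials of degree at most $a+b-2$ (see [Ei, Chapters 3–4]). Interpolating on $X'$ and multiplying by $C$, we represent the indicator function of a point of $X'$ on all of $X$ in degree at most $\deg A+\deg B-2\le2n$. This is impossible, because $c\perp\Pi_{2n}$ and $c$ has no zeros. The claim follows.

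Every element of $\Pi_{n+m-1}^\perp$ has the form $ch$, where $h\in\Pi_n$ and $h\Pi_{n-1}\subset\Pi_n$. Represent $h$ by a polynomial of least degree $i$, and suppose that $i\ge2$. Choose a linear form $\ell$ not dividing the leading form of $A$. On $X$, the polynomial $h\ell^{n+1-i}$ agrees with one of degree at most $n$. By the claim, the leading form of $A$ divides that of $h\ell^{n+1-i}$, and hence that of $h$. This contradicts the minimality of $i$. So $\Pi_{n+m-1}^\perp\subset c\Pi_1$, and (8) follows.

*Step 2.* We determine the polygons allowed by (8). If $G$ divides $F$, multiplication by $F/G$ embeds $L(\Delta(G),\operatorname{ord}G-1)$ into $L(P,\operatorname{ord}F-1)$. Counting conditions, we get
$$
|\Delta(G)\cap\mathbb Z^2|-\binom{\operatorname{ord}G}{2}\le3. \tag{9}
$$
Form the space $E$ from all distinct irreducible factors of $F$. Then $FE\subset L(P,\operatorname{ord}F-1)$, so $\dim E\le3$. By (3) there are two possibilities.

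The first is that $F$ has two distinct irreducible factors $g_1,g_2$, whose Newton polytopes are nonparallel segments. Then $\operatorname{ord}(g_1g_2)\le2$. By (9), the parallelogram $\Delta(g_1g_2)$ contains no lattice points besides its vertices. Its edges form a lattice basis, and $P$ is a box.

The second is that $F=g^a$ up to a unit, where $g$ is irreducible and $Q=\Delta(g)$ is a polygon. Put $\mu=\operatorname{ord}g\ge1$, and let $Q$ have $i_Q$ interior and $b_Q$ boundary lattice points.

We use the following standard facts [CLS, §10.5]. The closure of $\{g=0\}$ in the toric surface of $Q$ avoids the fixed points and has arithmetic genus $i_Q$. It meets the divisor of each edge with total multiplicity equal to the lattice length of that edge.

A point of multiplicity $\mu$ lowers the genus by at least $\binom\mu2$. Hence, by (9), the geometric genus $p_g$ satisfies
$$
0\le p_g\le i_Q-\binom\mu2\le3-b_Q\le0 .
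$$
So $b_Q=3$ and $i_Q=\binom\mu2$, and the normalization of $\{g=0\}$ is $\mathbb P^1\setminus\{0,1,\infty\}$. The coordinates are invertible on it, so they have the form
$$
z_j=\text{const}_j\cdot\tau^{\alpha_j}(1-\tau)^{\beta_j},\qquad j=1,2.
$$
The matrix of exponents is nonsingular, because $Q$ is not a segment. Therefore this map is an immersion, and the equation $z=\mathbf 1$ determines $|\tau|$ and $|1-\tau|$. There are at most two such $\tau$, whence $\mu\le2$.

If $\mu=1$, then $Q$ is a unimodular triangle, and $a\ge2$ by (8). For $G=g^2$, the left side of (9) is $6-1=5$, a contradiction.

If $\mu=2$, then $Q$ has three boundary points and one interior point, so $Q\cap\mathbb Z^2$ is equivalent to $T$. For $G=g^2$, the left side of (9) would be $10-6=4$. Hence $a=1$, and $X$ is equivalent to $T$. In this case $\operatorname{ord}F=2$, which is excluded in (i). ∎

## 4. Probabilistic interpretation

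Let $\phi_1,\dots,\phi_N$ be a basis of $\Pi_n$. The *orthogonal polynomial ensemble of degree $n$* is the probability measure on $N$-point subsets of $X$ given by
$$
\mathcal P_u^{(n)}\{x_1,\dots,x_N\}=\text{const}\cdot\det[\phi_i(x_j)]^2\prod_ju(x_j).
$$
It is determinantal with kernel $K_u^{(n)}$; see [BH] for such ensembles in several variables. If $X$ has duality and $n+m=s-1$, the holes of $\mathcal P_v^{(m)}$ form the ensemble $\mathcal P_u^{(n)}$ with $u=c^2/v$. On the line this is [Bo, Proposition 2].

**Corollary 7.** *In each of the following cases, there are no positive weights $u,v$ for which the holes of $\mathcal P_v^{(m)}$ have the law $\mathcal P_u^{(n)}$:*

(i) *$X=t\Omega\cap\mathbb Z^d$, where the convex body $\Omega$ is not a box, $n_0\le n\le\delta t$ as in Theorem 2(i), and $m$ is arbitrary;*

(ii) *$X\subset\mathbb Z^2$ is a convex lattice set that is not a box, and $n,m\ge1$.*

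*Proof.* By the complementation principle (see [Bo, §2]), the holes are determinantal with kernel $I-K_v^{(m)}$. Equality of the laws means that this matrix and $K_u^{(n)}$ have the same principal minors. Real symmetric matrices with the same principal minors are conjugate by a diagonal matrix of signs [ES]. So $\mathcal E=0$ for some $\epsilon$, contrary to Theorem 2 or Theorem 6. ∎

## 5. Examples

### 5.1. The hexagon

We show that Theorem 2(ii) is false for every $\kappa>1$. For an integer $t\ge1$, let
$$
X=\{(x,y)\in\mathbb Z^2:\ |x|,\,|y|,\,|x-y|\le t\},\qquad |X|=3t^2+3t+1 .
$$
This set is covered by $2t+1$ parallel lines in each of three directions. So the graded algebra $\bigoplus\Pi_j/\Pi_{j-1}$ is a quotient of
$$
R=\mathbb R[x,y]/\bigl(x^e,\,y^e,\,(x-y)^e\bigr),\qquad e=2t+1 .
$$
Multiplication by $(x-y)^e$ on $\mathbb R[x,y]/(x^e,y^e)$ has maximal rank in every degree [St]. Hence $R_j=0$ for $j>3t$, and
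$$
\dim R_j=j+1\quad(0\le j\le2t),\qquad\dim R_{3t-i}=2i+1\quad(0\le i\le t).
$$
Thus $\dim R=|X|$, and the two algebras coincide.

By the Hilbert–Burch theorem [Ei, Chapter 3], the three relations have two minimal syzygies, whose degrees add up to $3e$. So the socle of $R$ lies in two degrees with sum $3e-4=6t-1$. These must be $3t-1$ and $3t$.

The indicator function of a point defines a nonzero socle element in the least degree in which it can be interpolated. Therefore no indicator function lies in $\Pi_{3t-2}$, and a generic $c\in\Pi_{3t-2}^\perp$ has no zeros.

For general $d\ge2$, replace $X$ by $X\times\{0,\dots,t\}^{d-2}$, and multiply $c$ by the function of §1 in the new variables. Then $s=(d+1)t$ and $c\perp\Pi_{s-2}$. Take any positive $u$, and put
$$
v=c^2/u,\qquad\epsilon=\operatorname{sgn}c,\qquad m=s-2-n,\qquad 0\le n<t .
$$
Hilbert series multiply under products of sets. So $\dim\Pi_m^\perp$ is the coefficient of $q^{n+1}$ in $(1+q)(1-q)^{-d-1}$, which is $N_{n+1}+N_n$. By Proposition 1,
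$$
\mathcal E\ge0,\qquad\operatorname{rank}\mathcal E=N_{n+1}=\Bigl(1+\frac d{n+1}\Bigr)N_n .
$$

### 5.2. A truncated cube

The number $\delta$ in Theorem 2(i) must depend on $\Omega$. Cut a small corner of volume $\omega$ off the unit cube, $d\ge2$. For integer $t$, the set $X$ is obtained from $\{0,\dots,t\}^d$ by removing $k\sim\omega t^d$ points.

Keep the function $c$ of the cube, and take $n\le t/2$ and $m=dt-1-n$. Then $\rho\le k$ and $\dim\Pi_m^\perp\le N_n=\dim\Pi_n$, so (2) gives $\operatorname{rank}\mathcal E\le2k$. For fixed $\delta\le\frac12$ and $n=\lfloor\delta t\rfloor$, this is an arbitrarily small fraction of $N_n$ once $\omega$ is small and $t$ is large.

### 5.3. Products

A product of two sets with duality has duality, as one sees by taking products of the weights in (1). Thus $T\times\{0,\dots,M\}$ is a convex lattice set in $\mathbb Z^3$ that has duality, is not a box, and can be arbitrarily large. So the dilates in Theorem 2 cannot be replaced by arbitrary large convex lattice sets. Likewise, products of arbitrary finite subsets of $\mathbb Z$ show that convexity is needed in Theorem 6.
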